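# A Cube-Root Law for Private Semantic Communication with Nested Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-task private semantic communication with $N$ i.i.d. finite-alphabet pairs of private data and source symbols. The $L$ tasks are equally spaced prefixes of the source, and the leakage budget is a fixed fraction of the mutual information. We ask how much utility is lost, relative to the single-task upper bounds, when one message must serve all tasks. For non-singular sources and priorities given by a positive continuous profile, we determine the optimal loss up to a factor $1+o(1)$ whenever $L\to\infty$. The source enters only through the conditional variance $\sigma^2$ of its information density.

With equal priorities and perfect privacy, the loss per task is asymptotic to $\frac14L\log(N/L^3)$ if $1\ll L\ll N^{1/3}$, and to $\frac34\gamma(\sigma^2N)^{1/3}$ if $L\gg N^{1/3}$. Here $\gamma$ is a universal constant defined by a one-sided rate-distortion problem, and $1.85<\gamma<2.46$. In this setting, splitting the problem into $L$ parallel single-task problems is asymptotically optimal if and only if $L=N^{o(1)}$.

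## I. Introduction

In semantic communication a message is judged by its value for the receiver's tasks. If the source is correlated with sensitive data, the message must also respect a leakage budget. Often several tasks share one message, and they ask for longer and longer parts of the same record. Coding over long blocks helps the long tasks but can leave the short ones with almost nothing. This paper quantifies that conflict.

In [2], mechanisms with access to the private data are designed under perfect privacy, and in [3] positive leakage is allowed. In [4], a problem with several tasks is reduced to parallel problems when each private component is a function of the corresponding source component. In [5] and [1], arbitrary correlation within each component is allowed, and the mechanisms act on one component at a time. For the non-singular sources studied here, under perfect privacy, the upper and lower bounds of [1] differ by at least order $N$ per task.

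A single task under perfect privacy is well understood through channel simulation. In [6], the Strong Functional Representation Lemma (SFRL) bounds the loss by $\log N+O(1)$. In [7] and [8], the optimal loss is shown to be $(\frac12+o(1))\log N$ for non-singular sources. In [9] and [10], it is determined within one nat, in terms of the information carried by a noisy copy of the information density. For $L$ nested tasks, applying these results block by block gives a loss of $O(\min\{L\log N,\sqrt{N\log N}\})$ per task, while their converses give only order $\log N$. We know of no better bounds in the literature.

Here we close this gap, including the leading constant. We show that every mechanism contains a description of an upper envelope of the information-density random walk. Conversely, we turn any such description into a mechanism by randomly pruning a tree. The two bounds meet in a rate-distortion problem for the Gaussian random walk.

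Several tools are borrowed. The pruning rule is the "Russian roulette" of Monte Carlo simulation, and its analysis is a second-moment soft-covering argument as in [11]. One-sided distortion appears in [12]. The constant $\gamma$ is analogous to the coding constants of Brownian motion in [13], and the Airy operator that bounds it is familiar from [14]. A related cube-root scale occurs for branching random walks [15].

## II. System Model and Problem Formulation

Logarithms are natural. Let $(S_i,X_i)$, $1\le i\le N$, be i.i.d. with law $P_{SX}$ on a finite alphabet $\mathcal S\times\mathcal X$. Here $S_i$ is private and $X_i$ is the source. Put $I_0=I(S_1;X_1)$. Let $N=Lr$ and
$$\mathbf X_j=(X_1,\dots,X_{jr}),\qquad \mathbf S_j=(S_1,\dots,S_{jr}).$$
Task $j\in\{1,\dots,L\}$ is $\mathbf X_j$. It has priority $\lambda_j\ge0$, and we write $\mu_j=\sum_{k\ge j}\lambda_k$. For these tasks the problem of [1] is
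$$h^L_\epsilon=\sup_{P_{U|\mathbf S_L\mathbf X_L}:\ I(\mathbf S_L;U)\le\epsilon}\ \sum_{j=1}^L\lambda_jI(\mathbf X_j;U).$$
By the support lemma, $U$ may be taken finite-valued. In [1] the message has the form $f(X)+M$, but the noise $M$ may depend on the data, so this is no restriction.

The single-task bound of [1], [3] gives
$$I(\mathbf X_j;U)\le\min\{H(\mathbf X_j),\,H(\mathbf X_j|\mathbf S_j)+\epsilon\}.$$
Let $\bar h_\epsilon$ be the weighted sum of these bounds. It is at most the upper bound of [1, Theorem 3]. We study the *loss*
$$\Delta_\epsilon=\bar h_\epsilon-h^L_\epsilon=\inf_{U:\,I(\mathbf S_L;U)\le\epsilon}\sum_j\lambda_j\big[H(\mathbf X_j|U)-(jrI_0-\epsilon)^+\big].\tag{1}$$

**The information walk:** Define
$$\imath(s,x)=\log\frac{P_{S|X}(s|x)}{P_S(s)},\qquad d(x)=\mathbb E[\imath(S_1,x)\mid X_1=x],$$
$$\xi_i=\imath(S_i,X_i)-d(X_i),\qquad W_j=\sum_{i\le jr}\xi_i,\qquad\sigma^2=\mathbb E\xi_1^2.$$
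As in [7], the source is *non-singular* if $\sigma>0$.

**Envelopes:** An *envelope* of a centered random vector $Y=(Y_1,\dots,Y_n)$ is a jointly distributed vector $T$ with $T_k\ge Y_k$ almost surely for all $k$. For $\beta>0$ let
$$\mathcal C_\beta(Y)=\inf_{\text{envelopes }T}\Big\{I(Y;T)+\beta\sum_{k=1}^n\mathbb E[T_k-Y_k]\Big\}.$$
We write $Y^n$ for the first $n$ terms of a sequence. Let $\overline{\mathcal C}_\beta(n)$ be $\mathcal C_\beta$ of the conditional law of $W^n$ given $\mathbf X_n$, averaged over $\mathbf X_n$. Finally, let $G$ be the random walk with standard Gaussian steps, and put
$$\psi_n(z)=\frac1n\mathcal C_z(G^n),\qquad\psi(z)=\sup_n\psi_n(z).$$

We use the SFRL [6, Theorem 1] in the following form. If $I(A;B)<\infty$, there is $Z$ independent of $A$ such that $B$ is a function of $(A,Z)$ and
$$H(B|Z)\le I(A;B)+\log(I(A;B)+1)+4.$$
If $A$ and $B$ are finite-valued, $Z$ can be taken finite-valued.

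## III. Main Results

**The optimal loss:** The first theorem covers every growth rate of the number of tasks.

**Theorem 1.** *Fix $P_{SX}$ with $\sigma>0$, a continuous function $w:[0,1]\to(0,\infty)$, and $\theta\in[0,1)$. Let $\lambda_j=w(j/L)$ and $\epsilon=\theta NI_0$. If $L\to\infty$ and $r=r(L)\ge1$ is arbitrary, then*
$$\Delta_\epsilon=(1+o(1))\sum_{j>\theta L}\mu_j\,\psi\!\Big(\frac{\sigma\sqrt r\,\lambda_j}{\mu_j}\Big).\tag{2}$$

**Proof:** See Appendix C, which uses Theorems 2–4 below.

**Theorem 2.** *For all $z>0$,*
$$\tfrac12\log(2\pi ez^2)\le\psi_1(z)\le\psi(z)\le\tfrac12\log\big(2\pi e(z^2+2)\big).\tag{3}$$
*The limit $\gamma=\lim_{z\to0}z^{-2/3}\psi(z)$ exists and equals $\sup_{z>0}z^{-2/3}\psi(z)$. If $-\alpha_1$ is the largest zero of the Airy function, then*
$$1.85<2^{-1/3}\alpha_1\le\gamma<2.46.$$

**Proof:** See Appendix A.

**Corollary 1.** *Under the assumptions of Theorem 1 with $\lambda_j=1$,*
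$$\frac{\Delta_\epsilon}{L}\sim\begin{cases}\frac14(1-\theta)^2\,L\log(N/L^3),&L^3/N\to0,\\[4pt]\frac34\gamma\,(1-\theta)^{4/3}(\sigma^2N)^{1/3},&L^3/N\to\infty.\end{cases}$$

**Proof:** The sum in (2) is $\sum_k k\,\psi(\sigma\sqrt r/k)$ over $1\le k\le\lceil(1-\theta)L\rceil$. In the first case (3) gives
$$\psi(\sigma\sqrt r/k)=\tfrac12\log(N/L^3)+\log(L/k)+O(1),$$
and $\sum_kk\log(L/k)=O(L^2)$. In the second case each term is at most $\gamma(\sigma^2rk)^{1/3}$. For any fixed $\eta>0$ it is asymptotic to this value, uniformly over $k\ge\eta L$. Summing gives both claims. ∎

**Example 1.** Let $X_i$ be a uniform bit, and let $S_i$ be $X_i$ flipped with probability $p\in(0,\frac12)$. Then $\sigma^2=p(1-p)\log^2\frac{1-p}p$. Suppose every prefix is a task, with unit priority, and $\epsilon=0$. For large $N$ the optimal loss per task lies between $1.38(\sigma^2N)^{1/3}$ and $1.85(\sigma^2N)^{1/3}$. Any one of these tasks alone can be served with loss $O(\log N)$.

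**From envelopes to mechanisms:** The next result holds at every blocklength. Let $c_0=\log(2e|\mathcal X|)$.

**Theorem 3.** *Let $T$ be a finite-valued envelope of $W^L$, jointly distributed with $(\mathbf S_L,\mathbf X_L)$. There is a finite-valued $U$, independent of $\mathbf S_L$, such that for all $j$,*
$$H(\mathbf X_j|U)\le jrI_0+H(T^j)+\mathbb ET_j+3\log N+c_0.$$

**Proof:** Let $Y_j=(\mathbf X_j,T^j)$. For $y=(x,t)$ put
$$Q(y)=P_{\mathbf X_j}(x)P_{T^j}(t),\qquad\ell(y)=\sum_{i\le jr}d(x_i)+t_j-\log P_{T^j}(t).$$
The pairs with $Q(y)>0$ form level $j$ of a tree, ordered by extension. The value of $Q$ at a node is the sum of its values at the children.

For each value $s$ of $\mathbf S_L$ we have
$$f_s(y):=\frac{\mathbb P(Y_j=y\mid\mathbf S_L=s)}{Q(y)}\le e^{\ell(y)}.\tag{4}$$
Indeed, the numerator is at most $P_{\mathbf X_j}(x)\exp(\sum_i d(x_i)+W_j)$, with $W_j$ evaluated at $(s,x)$. If the numerator is positive, then $W_j\le t_j$.

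*Pruning.* Let $\omega(y)=N^{-3}e^{-\ell(y)}$. We generate random weights $Z(y)$ level by level, starting with weight $1$ at the root. For a node $y$ with parent $y^-$, let $\tilde Z(y)=Z(y^-)Q(y)/Q(y^-)$.

- If $\tilde Z(y)\ge\omega(y)$, put $Z(y)=\tilde Z(y)$.
- Otherwise, using an independent coin, put $Z(y)=\omega(y)$ with probability $\tilde Z(y)/\omega(y)$, and $Z(y)=0$ with the remaining probability.

Given the earlier levels, $Z(y)$ has mean $\tilde Z(y)$ and variance at most $\omega(y)\tilde Z(y)$. Hence $\mathbb EZ(y)=Q(y)$. The array $Z$ takes finitely many values.

For fixed $s$, the sums $M_j=\sum_{y\text{ at level }j}Z(y)f_s(y)$ form a martingale with $M_0=1$. By (4),
$$\mathbb E(M_j-M_{j-1})^2\le\sum_y\omega(y)Q(y)f_s(y)^2\le N^{-3}.$$
Therefore $\mathbb E|M_L-1|\le1/N$.

*Coupling.* On pairs consisting of an array $\zeta$ and a leaf $y$, consider the measure
$$\nu_s(\zeta,y)=\frac{P_Z(\zeta)\,\zeta(y)f_s(y)}{\max\{1,M_L(\zeta)\}}.$$
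Its marginals are dominated by $P_Z$ and $P_{Y_L|\mathbf S_L=s}$. Its mass is $\mathbb E\min\{1,M_L\}\ge1-1/N$. Adding the normalized product of the two remainders completes it to a coupling of these two laws.

Use this coupling given $\mathbf S_L=s$, and let $U=Z$. Then $U$ is independent of $\mathbf S_L$, and $(\mathbf S_L,Y_L)$ has its original law. Let $\mathcal G$ be the event that the part $\nu_s$ is used. On $\mathcal G$ the leaf $Y_L$ has positive weight, so $Z(Y_j)\ge\omega(Y_j)$ for every $j$.

*Entropy.* At level $j$ let
$$q(x|\zeta)=\tfrac12\sum_t\zeta(x,t)+\tfrac12|\mathcal X|^{-jr}.$$
Since $\mathbb E\sum_xq(x|Z)=1$, Jensen's inequality gives $H(\mathbf X_j|U)\le-\mathbb E\log q(\mathbf X_j|Z)$. Use the first term of $q$ on $\mathcal G$ and the second off $\mathcal G$. This yields
$$H(\mathbf X_j|U)\le\log2+\mathbb E\,\ell(Y_j)^++3\log N+\log|\mathcal X|.$$
Averaging (4) over $s$ shows that $\mathbb Ee^{-\ell(Y_j)}\le1$, so $\mathbb E\ell(Y_j)^+\le\mathbb E\ell(Y_j)+1$. Finally, $\mathbb E\ell(Y_j)=jrI_0+\mathbb ET_j+H(T^j)$. ∎

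**Remark 1.** If $\sigma=0$, we can take $T=0$. This gives $\Delta_0\le(3\log N+c_0)\sum_j\lambda_j$ for all priorities. Under perfect privacy, a cube-root loss therefore requires non-singularity.

**From mechanisms to envelopes:** For $U$ independent of $\mathbf S_L$, let
$$\Phi_j=I(\mathbf S_j;U|\mathbf X_j),\qquad\Gamma_j=H(\mathbf X_j|\mathbf S_j,U).$$
The chain-rule identity used in [1]–[3] becomes
$$H(\mathbf X_j|U)-jrI_0=\Phi_j+\Gamma_j.\tag{5}$$
The next theorem shows that on any stretch of tasks, either $\Phi$ grows or $\Gamma$ is large.

**Theorem 4.** *Let $U$ be finite-valued and independent of $\mathbf S_L$. Then $\Phi_j$ is nondecreasing. For $0\le m<m+n\le L$ and $\beta>0$,*
$$(1+\beta n)(\Phi_{m+n}-\Phi_m)+\beta\sum_{j=m+1}^{m+n}\Gamma_j\ \ge\ \overline{\mathcal C}_\beta(n)-3-\beta n(\log n+2).$$

**Proof:** Let $(S',X')$ be the components with indices in $(mr,(m+n)r]$. They are independent of $(\mathbf S_m,\mathbf X_m)$, so
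$$\begin{aligned}\Phi_{m+n}&=I(\mathbf S_m;U|\mathbf X_m,X')+I(S';U|\mathbf S_m,\mathbf X_m,X')\\&\ge\Phi_m+I(S';\mathbf S_m,\mathbf X_m,U\mid X').\end{aligned}\tag{6}$$
This proves monotonicity. Define
$$J_j=\log\frac{P(\mathbf S_j|\mathbf X_j,U)}{P(\mathbf S_j|\mathbf X_j)},\qquad D_j=-\log P(\mathbf X_j|\mathbf S_j,U)\ge0.$$
Their means are $\Phi_j$ and $\Gamma_j$. Bayes' rule and the independence of $U$ and $\mathbf S_j$ give
$$-\log P(\mathbf X_j|U)=\sum_{i\le jr}d(X_i)+W_j+J_j+D_j.\tag{7}$$

The process $J$ is unlikely to fall far. For $j>m$,
$$e^{J_m-J_j}=\frac{P(\mathbf S_m|\mathbf X_m,U)\prod_{mr<i\le jr}P(S_i|X_i)}{P(\mathbf S_j|\mathbf X_j,U)}.$$
Given $(\mathbf X_j,U)$, the numerator is a probability mass function in $\mathbf S_j$. Hence $\mathbb Ee^{J_m-J_j}\le1$. Put
$$K=\Big\lceil\big(\max_{m<j\le m+n}(J_m-J_j)-\log n\big)^+\Big\rceil.$$
Markov's inequality and a union bound give $\mathbb P(K>i)\le e^{-i}$ for integers $i\ge0$, so $\mathbb EK\le2$. Every nonnegative integer variable satisfies $H(K)\le1+\mathbb EK$, so $H(K)\le3$.

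For $j=m+k$ with $1\le k\le n$, let $W'_k=W_j-W_m$ and
$$T_k=-\log P(\mathbf X_j|U)-\sum_{i\le jr}d(X_i)-W_m-J_m+\log n+K.$$
By (7),
$$T_k-W'_k=D_j+J_j-J_m+\log n+K\ge0.$$
The mean of this difference is at most $\Gamma_j+\Phi_{m+n}-\Phi_m+\log n+2$.

Given $X'$, the vector $T$ is a function of $(\mathbf S_m,\mathbf X_m,U,K)$, and $W'$ is a function of $S'$. By (6),
$$I(W';T|X')\le\Phi_{m+n}-\Phi_m+3.$$
Now $(W',X')$ has the law of $(W^n,\mathbf X_n)$, and $T$ is an envelope of $W'$ given each value of $X'$. The definition of $\overline{\mathcal C}_\beta(n)$ gives the claim. ∎

### Comparison

Let $\sigma>0$, $\epsilon=0$, $\lambda_j=1$ and $L\to\infty$. Denote by $\Psi_r$ the optimal loss for a single task of $r$ components. Then $\Psi_r>0$ for every $r$ [9], and $\Psi_r\sim\frac12\log r$ [7], [8], [10]. Those works require the source to be a function of the private data and $U$. This does not change the optimum, since a functional representation can be appended to $U$.

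**Scenario 1: one mechanism per component.** This is the structure used in [1]. Its smallest loss per task is $\Psi_1r(L+1)/2$, which is of order $N$. By Theorems 1 and 2, the optimal loss per task is $O(N^{1/3})$.

**Scenario 2: one mechanism per task increment.** Treat the $L$ groups of $r$ components independently, each by an optimal single-task mechanism. The loss is $\Delta^{\rm par}=\Psi_rL(L+1)/2$.

If $r/L^2\to\infty$, Corollary 1 gives
$$\frac{\Delta^{\rm par}}{\Delta_0}\sim\frac{\log r}{\log(r/L^2)}.$$
If $r/L^2$ is bounded, the ratio has order $\log(1+r)/(r/L^2)^{1/3}$, which tends to infinity. Passing to subsequences, we conclude that $\Delta^{\rm par}\sim\Delta_0$ if and only if $\log L=o(\log N)$.

**Remark 2.** We do not have a closed form for $\psi$ or $\gamma$. Theorem 1 does not cover a fixed number of tasks or tasks that are not nested.

## Appendix A

Let $\varphi(x)=e^{-x}\mathbf 1\{x\ge0\}$, and let $\mathrm h$ denote differential entropy.

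**Lemma 1.** *Let $Y$ and $Y'$ be centered random vectors in $\mathbb R^n$.*

*(a) For $c>0$, $\mathcal C_\beta(cY)=\mathcal C_{c\beta}(Y)$. As functions of $\beta$, $\mathcal C_\beta(Y)$ is nondecreasing and $\mathcal C_\beta(Y)/\beta$ is nonincreasing.*

*(b) If $Y$ has independent increments and $\hat Y_k=Y_{m+k}-Y_m$, then $\mathcal C_\beta(Y)\ge\mathcal C_\beta(Y^m)+\mathcal C_\beta(\hat Y)$.*

*(c) $\mathcal C_\beta(Y)\ge-\log\sup_{t\in\mathbb R^n}\mathbb E\prod_k\varphi(\beta(t_k-Y_k))$.*

*(d) Under any coupling, $|\mathcal C_\beta(Y)-\mathcal C_\beta(Y')|\le2\beta n\,\mathbb E\|Y-Y'\|_\infty+3$.*

*(e) If every step of $Y$ has variance $v$, then $\mathcal C_\beta(Y)\le\frac n2\log(2\pi e(\beta^2v+2))$.*

**Proof:** Part (a) follows from the definition.

For (b), put $\hat T_k=T_{m+k}-Y_m$. This is an envelope of $\hat Y$ with the same gaps, and
$$I(Y;T)=I(Y^m;T)+I(\hat Y;T,Y^m)\ge I(Y^m;T^m)+I(\hat Y;\hat T).$$

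For (c), apply the Donsker–Varadhan inequality to $D(P_{Y|T=t}\|P_Y)$ and average over $t$.

For (d), take an envelope $T$ of $Y$ that is conditionally independent of $Y'$ given $Y$. Let $K=\lceil\beta n\|Y-Y'\|_\infty\rceil$. Adding $K/(\beta n)$ to every coordinate of $T$ gives an envelope of $Y'$. The information term grows by at most $H(K)\le1+\mathbb EK$, and the gap term grows by $\mathbb EK$. The reverse inequality is symmetric.

For (e), add independent exponential variables of mean $1/\beta$ to the coordinates of $Y$. The gap term is $n$, and $I(Y;T)=\mathrm h(T)-n\log(e/\beta)$. The increments of $T$ have variance at most $v+2/\beta^2$, so $\mathrm h(T)\le\frac n2\log(2\pi e(v+2/\beta^2))$. ∎

**Proof of Theorem 2:** By (b) and Fekete's lemma, $\psi=\lim_n\psi_n$ and $\psi_n\ge\psi_1$. By (a), $\psi$ is nondecreasing and $\psi(z)/z$ is nonincreasing, so $\psi$ is continuous.

The upper bound in (3) is (e). For the lower bound, let $T$ be an envelope of $G_1$ with mean gap $b$. Then $\mathrm h(G_1|T)\le\log(eb)$, so its cost is at least $\frac12\log(2\pi e)-\log(eb)+zb$. The minimum over $b$ is $\frac12\log(2\pi ez^2)$.

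*Existence of $\gamma$.* Let $q$ be a positive integer and $T$ an envelope of $G^{q(n+1)}$. For $1\le p\le q$, the vector $(T_{p+kq}-G_p)_{k=1}^n$ is an envelope of $(G_{p+kq}-G_p)_{k=1}^n$. The latter has the law of $\sqrt q\,G^n$ and is independent of $G_p$. Hence the information between the two vectors is at most $I(G^{q(n+1)};T)$.

For some $p$, the sum of the mean gaps is at most $1/q$ of that of $T$. Therefore $\mathcal C_{qz}(\sqrt q\,G^n)\le\mathcal C_z(G^{q(n+1)})$, and letting $n\to\infty$ gives $\psi(q^{3/2}z)\le q\psi(z)$.

Thus $g(s)=\psi(s^{3/2})/s$ satisfies $g(qs)\le g(s)$. Taking $q=\lceil s_0/s\rceil$ shows that $\liminf_{s\to0}g(s)\ge g(s_0)$ for every $s_0>0$. So $\lim_{s\to0}g(s)=\sup g=\gamma$. By (a), for a standard Brownian motion $B$,
$$g(s)=\lim_n\frac1{ns}\,\mathcal C_s(B_s,B_{2s},\dots,B_{ns}).$$

*Upper bound on $\gamma$.* Let $m_i$ be the maximum of $B$ on $[2i-2,2i]$, and let $V_i$ be independent and uniform on $[0,1]$. Use $m_i+V_i$ as the envelope on $(2i-2,2i]$. The mean gap at every time is $2/\sqrt\pi+1/2$.

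The increment $m_{i+1}-m_i$ is the difference of two independent copies of $|B_2|$. Hence the increments of $m_i+V_i$, including the first, have variance at most $4-8/\pi+1/6$. Since $\mathrm h(V_i)=0$, for $s=2/q$ we get
$$g(s)\le\frac14\log\Big(2\pi e\Big(\frac{25}6-\frac8\pi\Big)\Big)+\frac2{\sqrt\pi}+\frac12<2.459.$$

*Lower bound on $\gamma$.* Let $\mathsf P_s$ be the heat semigroup on $L^2(\mathbb R)$, with kernel $p_s$. Put $\varphi_t(x)=\varphi(s(t-x))$ and $\mathsf K_t=\mathsf P_{s/2}\varphi_t\mathsf P_{s/2}$, where $\varphi_t$ acts by multiplication. Then
$$\mathbb E\prod_{k=1}^n\varphi_{t_k}(B_{ks})=\big\langle p_{s/2},\ \mathsf K_{t_1}\cdots\mathsf K_{t_{n-1}}\mathsf P_{s/2}\varphi_{t_n}\big\rangle.$$
By translation invariance, $\|\mathsf K_t\|$ and $\|\varphi_t\|_2$ do not depend on $t$. So (c) gives $sg(s)\ge-\log\|\mathsf K_0\|$.

Fix $u>0$ and let $s=u/q$. The operator $\mathsf K_0$ is positive semidefinite, so
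$$e^{-u\gamma}\le\operatorname{Tr}\mathsf K_0^q=\frac1{\sqrt{2\pi u}}\int\mathbb E\prod_{k=1}^q\varphi_0(x+B^\circ_{ks})\,dx,$$
where $B^\circ$ is a Brownian bridge on $[0,u]$. The product is bounded by the integrable function $\mathbf 1\{x\le0\}e^{u(x+\max B^\circ)}$. As $q\to\infty$ it converges to
$$\mathbf 1\{x+\max B^\circ\le0\}\exp\int_0^u(x+B^\circ_t)\,dt.$$
By the Feynman–Kac formula, the trace converges to $\operatorname{Tr}e^{-u\mathsf H}$, where $\mathsf H=-\frac12\partial_x^2+|x|$ on a half-line with Dirichlet boundary condition. The eigenvalues of $\mathsf H$ are $2^{-1/3}\alpha_i$, where $-\alpha_i$ are the zeros of the Airy function. Letting $u\to\infty$ gives $\gamma\ge2^{-1/3}\alpha_1=1.855\ldots$ ∎

## Appendix B

We first join envelopes of short blocks into an envelope of the whole walk.

**Lemma 2.** *Let $Y$ be a walk with i.i.d. centered steps of variance $v$, cut into blocks of $n$ steps. Let $\beta_0,\beta_1,\ldots>0$ and $c_b=\mathcal C_{\beta_b}(Y^n)$. There are a discrete envelope $T$, which is a function of $Y$, and numbers $\rho_b\ge0$ such that for every block $b$, $H(T^{bn})\le\rho_1+\dots+\rho_b$ and*
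$$\rho_b+\beta_b\!\!\sum_{k\in\text{block }b}\!\!\mathbb ET_k\le c_b+\log(1+c_b)+\log(1+n^{3/2}\beta_0\sqrt v)+\frac{\beta_b}{\beta_0}+C,\tag{8}$$
*where $C$ is an absolute constant.*

**Proof:** Take an envelope of the walk restarted at block $b$, with cost at most $c_b+1$. Apply the SFRL to it. Fix a value of the independent variable at which the envelope property holds and the entropy plus the gap term is at most its average. This gives a discrete envelope $V_b$, a function of the block, with
$$H(V_b)+\beta_b\sum_k\mathbb EV_{b,k}\le c_b+\log(c_b+2)+5.$$

Let $\delta=1/(n\beta_0)$, $R_0=0$ and $R_b=\lceil Y_{(b-1)n}/\delta\rceil$. Put
$$T_{(b-1)n+k}=\delta R_b+V_{b,k},\qquad\rho_b=H(V_b)+H(R_b-R_{b-1}).$$
We have $\mathbb E\,\delta R_b\le\delta$ and $\mathbb E|R_b-R_{b-1}|\le1+\sqrt{nv}/\delta$. Every integer variable $K$ satisfies $H(K)\le\log(1+\mathbb E|K|)+2$. These bounds give (8). ∎

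From now on the assumptions of Theorem 1 hold. Put
$$z_0=\sigma\sqrt r/L,\qquad\psi_0=\psi(z_0),\qquad\kappa=\lceil z_0^{-2/3}\rceil.$$
Theorem 2 implies $\psi(z)\asymp\log(1+z^{2/3})$. It follows that, for some $c>0$,
$$\kappa=O(L^{2/3}),\qquad\kappa\psi_0\ge c\log(2+z_0),\qquad\log N=o(L\psi_0).\tag{9}$$
For the last relation, note that $N=L^3z_0^2/\sigma^2$. If $z_0\le1$, then $\log N=O(\log L)$ and $L\psi_0\ge cL^{1/3}$. If $z_0>1$, then $L\psi_0\ge cL\log(2+z_0)$.

**Lemma 3.** *Fix $A\ge1$ and $\eta\in(0,1)$. There is an integer $\tau$ such that, with $n=\tau\kappa$, the following hold for all large $L$, all $\beta\in[1/(AL),A/L]$, and $z=\beta\sigma\sqrt r$.*

*(i) $n\psi(z)\ge1/\eta$ and $\overline{\mathcal C}_\beta(n)\ge(1-\eta)n\psi(z)$.*

*(ii) For $Y=W$, $\beta_0=1/L$ and $\beta_b=\beta$, the right side of (8) is at most $(1+\eta)n\psi(z)$.*

**Proof:** Since $z/z_0\in[1/A,A]$, (9) gives $n\psi(z)\ge(c\tau/A)\log(2+z_0)$. Also,
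$$n^{3/2}z_0\le\tau^{3/2}(1+z_0^{2/3})^{3/2}.\tag{10}$$
Hence, for $v=\sigma^2r$ and $\beta_0=1/L$, the last three terms of (8) are $O_A(\tau^{-1}\log\tau)\,n\psi(z)$. The same is true of $\log(1+n\psi(z))$.

Apply Lemma 2 to $\sigma\sqrt r\,G$ with every $\beta_b=\beta$, and let the number of blocks grow. This gives
$$\big(1-O_A(\tau^{-1}\log\tau)\big)\psi(z)\le\psi_n(z)\le\psi(z).$$
It therefore suffices to prove the following for fixed $\tau$, uniformly in $\beta$, as $L\to\infty$:
$$\mathcal C_\beta(W^n)\le(1+o(1))n\psi_n(z)+4,\qquad\overline{\mathcal C}_\beta(n)\ge(1-o(1))n\psi_n(z)-4.\tag{11}$$

We have $nr\ge(N/\sigma)^{2/3}\to\infty$. Let $\sigma^2(x)=\mathbb E[\xi_1^2|X_1=x]$. Call a value of $\mathbf X_n$ *typical* if
$$\max_{k\le nr}\Big|\sum_{i\le k}\sigma^2(x_i)-k\sigma^2\Big|\le(nr)^{3/4}.$$
By Kolmogorov's inequality this has probability $1-o(1)$. Costs are nonnegative, so we may discard atypical values in the second part of (11). Given $\mathbf X_n$, the $\xi_i$ are independent, centered and uniformly bounded. By passing to subsequences, we need only consider two cases.

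*Case 1: $z_0$ is bounded.* Consider the interpolated partial sums of $\xi_1,\dots,\xi_{nr}$, divided by $\sigma\sqrt{nr}$. By the invariance principle for triangular arrays, they converge in law to Brownian motion. This holds unconditionally, and also conditionally along any sequence of typical values.

Doob's inequality bounds their suprema in $L^2$. Skorokhod's representation therefore gives couplings with
$$\mathbb E\|W^n-\sigma\sqrt r\,G^n\|_\infty=o(\sqrt{nr}),$$
both unconditionally and uniformly over typical values. By (10), $\beta n\sqrt{nr}=O(1)$. Lemma 1(d) now gives (11).

*Case 2: $z_0\to\infty$.* Then $n=\tau$ eventually, and $r\to\infty$. By (3), $\psi_n(z)=\log z+O(1)$, so Lemma 1(e) gives the first part of (11).

Given a typical value, each step of $W^n$ has variance $(1+o(1))\sigma^2r$. By the Berry–Esseen theorem, it falls in any given interval of length $1/\beta$ with probability $O((1+1/\beta)/\sqrt r)=O(1/z)$. Summing over consecutive intervals gives
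$$\sup_t\ \mathbb E\big[\varphi(\beta(t-W_k+W_{k-1}))\,\big|\,\mathbf X_n\big]=O(1/z).$$
By Lemma 1(b) and (c), the conditional cost is at least $n(\log z-O(1))$. This gives the second part of (11). ∎

## Appendix C

**Proof of Theorem 1:** Let $m=\lfloor\theta L\rfloor$ and
$$F(a,\lambda)=a\,\psi(\sigma\sqrt r\,\lambda/a),\qquad\Sigma=\sum_{j>m}F(\mu_j,\lambda_j).$$
The function $F$ is homogeneous of degree one. By Lemma 1(a), it is nondecreasing in both arguments. Hence
$$F(a',\lambda')\le\max\{a'/a,\lambda'/\lambda\}\,F(a,\lambda).\tag{12}$$
Comparison with $F(L,1)=L\psi_0$ shows that every term of $\Sigma$ is $O(L\psi_0)$ and that $\Sigma\asymp L^2\psi_0$. By (9), $L\log N=o(\Sigma)$.

Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $w$ and $\theta$. Every $\beta$ used below lies in $[1/(AL),A/L]$ for some $A=A(w,\eta)$. Take $n$ from Lemma 3, and note that $n=o(L)$. Call a block of $n$ consecutive indices *interior* if it lies in $[1,(1-\eta)L]$. On an interior block, $\lambda_j$ and $\mu_j$ vary by factors $1+o(1)$, uniformly over blocks.

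*Lower bound.* Let $U$ be feasible. Apply the SFRL to $(\mathbf S_L,U)$. This gives a finite-valued $U'$, independent of $\mathbf S_L$, with $H(U|U')\le\epsilon+O(\log N)$. We take $U'$ conditionally independent of $\mathbf X_L$ given $(\mathbf S_L,U)$. Then
$$H(\mathbf X_j|U)\ge H(\mathbf X_j|U')-\epsilon-O(\log N).$$
Let $\Phi_j$ and $\Gamma_j$ refer to $U'$. The terms of (1) with $j\le m$ are nonnegative. By (5) and summation by parts, the loss of $U$ is at least
$$\sum_{j>m}\big[\mu_j(\Phi_j-\Phi_{j-1})+\lambda_j\Gamma_j\big]-o(\Sigma).$$

Every summand is nonnegative. Cut the indices $j>m$ into blocks of length $n$ and keep the interior ones. On such a block let $a=\min\mu_j$, $\lambda=\min\lambda_j$, $\beta=\lambda/a$ and $z=\beta\sigma\sqrt r$. By Theorem 4 and Lemma 3(i), the block contributes at least
$$\frac a{1+\beta n}\big[(1-4\eta)n\psi(z)-\beta n(\log n+2)\big].$$
Here $\beta n\to0$, and $\beta(\log n+2)=o(\psi(z))$ by (9). By (12), the contribution is at least $(1-4\eta-o(1))$ times the block's share of $\Sigma$. The discarded indices account for $O(\eta)\Sigma$. All these estimates are uniform in $U$, so $\Delta_\epsilon\ge(1-O(\eta)-o(1))\Sigma$.

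*Upper bound.* For $m'\in\{m,m+1\}$, disclose $\mathbf X_{m'}$ and apply Theorem 3 to the remaining components. The leakage is $m'rI_0$. Choose $m'$ by an independent public coin so that its mean is $\theta L$. The leakage is then exactly $\epsilon$. Since $\bar h_\epsilon$ is affine between $mrI_0$ and $(m+1)rI_0$, it suffices to bound the loss of each of the two mechanisms at its own leakage.

Cut the indices $j>m'$ into blocks of length $n$. If necessary, extend the walk by independent steps to fill the last block. For block $b$, with maxima taken over its indices $j\le L$, put
$$a_b=\max\mu_j+\eta^2L,\qquad\lambda^{(b)}=\max\lambda_j,\qquad\beta_b=\lambda^{(b)}/a_b.$$
Let $T$ be the envelope given by Lemma 2 for the walk restarted at $m'$, with $\beta_0=1/L$. It is finite-valued, and $\mathbb ET_k\ge0$.

In the bound of Theorem 3, $\rho_b$ is charged only to tasks in block $b$ or later. Their total priority is at most $a_b$. By Lemma 3(ii), the loss is therefore at most
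$$\sum_ba_b\Big[\rho_b+\beta_b\!\!\sum_{k\in\text{block }b}\!\!\mathbb ET_k\Big]+O(L\log N)\le(1+\eta)\sum_bnF(a_b,\lambda^{(b)})+o(\Sigma).$$
On interior blocks $a_b/\mu_j\le1+O(\eta)+o(1)$. By (12), they contribute at most $(1+O(\eta)+o(1))\Sigma$. The other blocks contain $O(\eta L)$ indices and contribute $O(\eta)\Sigma$.

Letting $L\to\infty$ and then $\eta\to0$ proves (2). ∎
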